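# A Two-Thirds Power Law for Explanations under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A private explanation system receives two groups of tuples and a finite language $\mathcal P$ of predicates. It must find a predicate that contributes as much as possible to the difference between the two group counts. The exponential mechanism has additive error $O(\log|\mathcal P|/\varepsilon)$, whatever the predicates are. We ask how much can be saved by exploiting their overlaps under pure $\varepsilon$-differential privacy, for $\varepsilon\le1$.

We prove that, on large enough databases, **every** language forces error $\tilde\Omega(\log^{2/3}|\mathcal P|)/\varepsilon$, even if the mechanism may answer with a predicate outside the language. For such mechanisms the exponent $2/3$ is optimal. For mechanisms that must answer inside the language, we construct languages with error $\tilde O(\log^{6/7}|\mathcal P|)/\varepsilon$, on which the exponential mechanism has error $\Omega(\log|\mathcal P|/\varepsilon)$. All results concern accuracy; our mechanisms are not computationally efficient.

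## 1 Introduction

An analyst who sees that one group has a larger aggregate than another wants to know why. DPXPlain, the framework of Tao, Gilad, Machanavajjhala and Roy [1], answers this question under differential privacy (DP). It scores each predicate by the effect of deleting the tuples that satisfy it, and selects high-scoring predicates with the exponential mechanism [2]. The resulting error bound is proportional to $\ln|\mathcal P|$.

That bound treats the scores as unrelated numbers. In fact they are counts over overlapping sets, and a tuple can move them only in the patterns that the language allows. Worst-case lower bounds for selection show that *some* languages need logarithmic error. They do not say what a *given* language needs, or whether a well-designed language could be far cheaper.

**Example 1.1.** Suppose $\mathcal P$ consists of all conjunctions of $l$ equalities on distinct attributes, and attributes may be NULL. Each conjunction then has a tuple that satisfies it alone, and logarithmic error is necessary (Section 4.1). Now consider rules with exceptions, such as "this state, except this county, except this town". A tuple can move many scores together, so the same argument need not apply.

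### Our Contributions

The following results concern the single most influential predicate for a COUNT comparison, under pure DP with $\varepsilon\le1$. Write $\Lambda=\ln|\mathcal P|$.

- **A lower bound for every language.** On large enough databases, every sufficiently large language forces error $\Omega((\Lambda/\ln\Lambda)^{2/3}/\varepsilon)$. This holds even when the answer may be an arbitrary predicate.
- **A matching language.** When arbitrary answers are allowed, some languages admit error $O((\Lambda\ln\Lambda)^{2/3}\ln(\Lambda/\varepsilon)/\varepsilon)$ on databases of every size.
- **A saving inside the language.** When the answer must belong to $\mathcal P$, some languages admit error $O(\Lambda^{6/7}\ln\Lambda/\varepsilon)$. The best exponent in this model therefore lies in $[2/3,6/7]$. We do not determine it.
- **The error of a given language.** The first two results use a localized form of the representation dimension of [4]. When arbitrary answers are allowed, it determines the optimal error for every language, finite domain $X$ and database size. The bounds match up to an additive $O(1/\varepsilon)$ and a factor $O(\log\log(|\mathcal P||X|)+\log(1/\varepsilon))$.

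Proofs appear in Appendix A.

## 2 Preliminaries

**Differential privacy.** Two databases are neighbors if one is the other plus one tuple. A mechanism is $\varepsilon$-DP if the probability of each output changes by a factor of at most $e^\varepsilon$ between neighbors. Throughout, $0<\varepsilon\le1$. We use sequential composition, group privacy and the Laplace mechanism [3].

**Exponential mechanism.** Given $M$ candidates whose scores have sensitivity $\Delta$, this mechanism samples with weights $\exp(\varepsilon\cdot\text{score}/2\Delta)$. It is $\varepsilon$-DP. With probability at least $1-e^{-t}$, its score is within $2\Delta(\ln M+t)/\varepsilon$ of the best [2, 3].

**Littlestone dimension.** A predicate is a subset of a finite domain $X$, identified with its indicator. For a nonempty family $V$ of predicates, consider complete binary trees of point queries in which every root-to-leaf sequence of answers is realized by a member of $V$. The largest depth of such a tree is $\mathrm{Ld}(V)$ [6].

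This dimension is at least the VC dimension, and it cannot increase on passing to a subfamily or a subdomain. If a point splits $V$ into two nonempty parts, one part has smaller dimension.

**Stars.** A *star* of size $s$ consists of points $x_1,\dots,x_s$, predicates $p_1,\dots,p_s$ and a bit $v$ such that $p_i(x_k)\ne v$ exactly when $i=k$ (compare [7]).

## 3 Private Explanations from a Language

**Influence.** A tuple is a pair $(x,b)\in X\times\{0,1\}$, where $b$ names its group. Let $w(x)$ be the number of tuples $(x,1)$ minus the number of tuples $(x,0)$. Deleting the tuples that satisfy $p$ reduces the difference between the group counts by
$$\mathrm{Inf}(p)=\sum_{x\in p}w(x).$$
A *language* $\mathcal P$ is a set of at least two distinct predicates. Put
$$\mathrm{OPT}=\max_{p\in\mathcal P}\mathrm{Inf}(p),\qquad \Lambda=\ln|\mathcal P|,\qquad \ell=2+\Lambda+\ln|X|.$$

**Definition 3.1 (Explanation error).** A mechanism has error $\alpha\ge0$ at size $n\in\{1,2,\dots,\infty\}$ if, on every database of at most $n$ tuples, its output $g\subseteq X$ satisfies $\mathrm{Inf}(g)\ge\mathrm{OPT}-\alpha$ with probability at least $2/3$. The infimum of $\alpha$ over $\varepsilon$-DP mechanisms is $\mathrm{err}_n$. The infimum over *in-language* mechanisms, which always output a member of $\mathcal P$, is $\mathrm{err}^{\rm in}_n\ge\mathrm{err}_n$.

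**Relation to the normalized influence.** For COUNT, [1] multiplies $\mathrm{Inf}(p)$ by the smaller group size after deletion, divided by one plus the larger original group size. Suppose some point, such as the all-NULL row, satisfies no predicate. Pad both groups with $2n(n+1)$ copies of it. On a database that originally had at most $n$ tuples, the two influences then differ by at most $1/2$. Our lower bounds thus apply to in-language mechanisms for the normalized score, with an additive loss of one.

**Problem 1 (Error of a given language).** Estimate $\mathrm{err}_n$ from the structure of $\mathcal P$.

**Problem 2 (Cheapest language).** How small can $\mathrm{err}_\infty$ be in terms of $|\mathcal P|$?

**Problem 3 (In-language savings).** Can an in-language mechanism improve asymptotically on the exponential mechanism, with no bound on the database size?

## 4 Optimal Explanations under DP

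### 4.1 The Error of a Given Language

For a predicate $h$ and a finite nonnegative measure $\nu$ on $X$, let
$$B(h,\nu)=\{p\in\mathcal P:\nu(p\triangle h)\le1\}.$$
Think of $h$ as a default answer and of $\nu$ as the evidence supporting it.

**Definition 4.1 (Local representation dimension).** For $N\in[0,\infty]$, let $R_N$ be the least $r\ge0$ with the following property. For every $h\subseteq X$ and every $\nu$ with $\nu(X)\le N$, there is a random predicate $g$ such that
$$\Pr\big[\nu(g\triangle h)\le100\ \text{ and }\ \tau(g\triangle p)\le\tfrac14\big]\ge e^{-r}$$
for all $p\in B(h,\nu)$ and all probability distributions $\tau$ on $X$.

The quantity $R_N$ is nondecreasing in $N$. Sampling uniformly from the ball shows that $R_N\le\Lambda$. The case $N=0$ is the representation dimension of [4], up to constants.

**Theorem 4.2.** *For every language and every $n$, with $N=\varepsilon n/\ell$,*
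$$\frac1{1600}\min\Big\{n,\frac{R_N-1}{\varepsilon}\Big\}-100\ \le\ \mathrm{err}_n\ \le\ O\Big(\frac{(R_N+1)\ln(\ell/\varepsilon)}{\varepsilon}\Big).$$

Trivially, also $\mathrm{err}_n\le n$. The difficulty in the upper bound is that the relevant measure $\nu$ is private. We learn a crude version of it, whose inaccuracy enters the final error only through a logarithm.

**Lemma 4.3.** *For every $N$, $\mathrm{Ld}(\mathcal P)\le8R_N$. If $N\ge|\mathcal P|$, every star in $\mathcal P$ has size at most $100e^{R_N}$.*

The conjunctions of Example 1.1 form a star of size $|\mathcal P|$. For large languages of that kind and large databases, the exponential mechanism is therefore optimal up to a constant.

### 4.2 A Lower Bound for Every Language

**Theorem 4.4.** *There is an absolute constant $c>0$ such that every sufficiently large language satisfies $R_{|\mathcal P|}\ge c(\Lambda/\ln\Lambda)^{2/3}$.*

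If the dimension is small, then any small set of points distinguishes few predicates. We can therefore refine the language many times while retaining much of its entropy. Sampling a tree from these refinements produces a star larger than Lemma 4.3 permits.

### 4.3 A Matching Language

Let a *block* be an element of $\Sigma=[K]^t$, that is, a list of $t$ attribute values. For blocks $a,c$, let $I(a,c)\subseteq[t]$ be the positions where they agree.

**Lemma 4.5.** *For large $t$ and $K\ge t$, there are functions $\chi_c:2^{[t]}\to\{0,1\}$ and an integer $H$ with $\ln H=O(\ln K\cdot\ln\ln|\Sigma|)$ such that $A(a,c)=\chi_c(I(a,c))$ has these properties.*

1. *There are no distinct $c_1,\dots,c_H$ such that, for each $k$, the value $A(c_i,c_k)$ is the same for all $i<k$.*
2. *For any $a\ne a'$, some $c\notin\{a,a'\}$ has $A(a,c)\ne A(a',c)$.*

Take $X=\Sigma^m$. For $a\in\Sigma^m$, put $p_a(a)=1$, and otherwise
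$$p_a(x)=A(a_j,x_j),\qquad j=\text{the first block with }a_j\ne x_j .$$
By property 2, these predicates are distinct.

**Theorem 4.6.** *For large $m$, $t=\lceil m\ln m\rceil$ and $K=2^t$, the language $\{p_a\}$ satisfies $R_\infty=O((\Lambda\ln\Lambda)^{2/3})$.*

Property 1 implies that few prefixes of competitive predicates carry much evidence. Below these prefixes, the equality tests can be replaced by short hashes.

### 4.4 Answers Inside the Language

**Theorem 4.7.** *There are arbitrarily large languages such that, for every $\varepsilon\le1$,*
$$\mathrm{err}^{\rm in}_\infty=O(\Lambda^{6/7}\ln\Lambda/\varepsilon),$$
*while the exponential mechanism on $\mathcal P$ has error $\Omega(\Lambda/\varepsilon)$.*

Here the hashed predicates must belong to the language, so they become competitors themselves. We use many copies of the preceding construction that share their hash functions. A predicate may use a new hash function only if it shortens many of its prefixes.

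### 4.5 Putting It All Together

**Theorem 4.8 (Two-thirds law).** *Let $0<\varepsilon\le1$.*

1. *For every sufficiently large language and every $n\ge|\mathcal P|\ell/\varepsilon$,*
$$\mathrm{err}^{\rm in}_n\ge\mathrm{err}_n=\Omega\big((\Lambda/\ln\Lambda)^{2/3}/\varepsilon\big).$$
2. *There are arbitrarily large languages with*
$$\mathrm{err}_\infty=O\big((\Lambda\ln\Lambda)^{2/3}\ln(\Lambda/\varepsilon)/\varepsilon\big).$$

*Proof.* In part 1 we have $N\ge|\mathcal P|$ and $n\ge R_N/\varepsilon$, so Theorems 4.2 and 4.4 apply. Part 2 follows from Theorems 4.2 and 4.6, since that language has $\ell=O(\Lambda)$. ∎

## 5 Related Work

**Private selection.** The explanation problem and its logarithmic error bound come from [1], which accounts for privacy using zero-concentrated DP. Worst-case lower bounds for selection follow from packing [10, 11] and fingerprinting [12]. Hladík and Tětek [13] study optimality for each fixed feasible family in the case of spanning trees, and prove it up to a logarithmic factor. Theorem 4.8 assumes nothing about the structure of the family.

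**Private learning.** Maximizing influence is the same as minimizing empirical classification error. The closest work is that of Beimel, Nissim and Stemmer [4], who characterize pure private learning at constant accuracy by the representation dimension. Li, Wang and Ye [14] treat agnostic learning, and Yu, Deng and Liu [15] give another characterization at constant accuracy. For additive error, the bounds of [4] leave a gap of order $\log n$. Their lower bound also stays constant on some arbitrarily large languages.

The Littlestone bound in Lemma 4.3 is due to Feldman and Xiao [5], and the star bound is a standard packing argument. Combining them with specifying-set counting in the style of Hegedűs [8] leads to exponent $1/2$. To our knowledge, no bound with a larger exponent was known for all languages.

**Borrowed techniques.** Lemma A.1 adapts the boosting of representations in [4]. Section A.1 uses the principle that privacy implies generalization [16]. Lemma A.2 is a relative-error release step in the spirit of [17], built from multiplicative updates [18]. Lemma A.3 uses the polynomial proof of Sauer's lemma [19]. The partitions in Section A.3 are inspired by stable regularity [20] and by sparsification arguments for the Erdős–Hajnal problem [21, 22].

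## 6 Future Work

The in-language exponent remains between $2/3$ and $6/7$. The corresponding exponent for zero-concentrated DP is also open; our lower bounds are proved only for pure DP. Finally, our upper bounds use artificial languages and exhaustive computation. It would be useful to find readable languages that allow similar savings efficiently.

## A Theorems and Proofs

Auxiliary symbols are local to each subsection.

### A.1 The Lower Bound in Theorem 4.2

Say that $g$ *errs* on $(x,b)$ if $g(x)\ne b$. Let $Y(g,D)$ count its errors on $D$. Then $\mathrm{Inf}(g)+Y(g,D)$ does not depend on $g$.

Let $\mathcal M$ be $\varepsilon$-DP with error $\alpha$ at size $n$, and put $u=\alpha+100$. If $2u(N+400)>n$, then $u>n/1600$ or $u>\ell/(4\varepsilon)\ge R_N/(4\varepsilon)$, and we are done. Assume otherwise.

Fix $h$ and $\nu$ with $\nu(X)\le N$. Let $D_0$ contain $\mathrm{Poisson}(u\nu(x))$ copies of $(x,h(x))$, independently for each $x$. We use $\mathcal M(D_0)$ as the random predicate in Definition 4.1.

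Fix $p\in B(h,\nu)$ and $\tau$. Independently, let $D_1$ contain $\mathrm{Poisson}(400u\tau(x))$ copies of $(x,p(x))$. Put $D=D_0+D_1$, and let $\lambda_z$ be the mean multiplicity of tuple $z$. A fixed $g$ has expected error count
$$\lambda(g)=u\,\nu(g\triangle h)+400u\,\tau(g\triangle p).$$
In particular, $\lambda(p)\le u$.

A Poisson variable of mean at most $a$ exceeds $2a$ with probability at most $1/a$. So with probability at least $0.97$, we have $Y(p,D)\le2u$, $|D_1|\le800u$ and $|D|\le n$. For $g=\mathcal M(D)$, it follows that
$$\Pr[Y(g,D)\le3u-1,\ |D_1|\le800u]\ge2/3-0.03.$$

If $N_z$ is the multiplicity of $z$, the Poisson law gives $\mathbb E[N_zF(D)]=\lambda_z\mathbb E[F(D+z)]$ for bounded $F$. Write $g_z=\mathcal M(D+z)$. Privacy and this identity yield
$$\begin{aligned}
\mathbb E\big[\lambda(g)\mathbf 1\{Y(g,D)\le3u-1\}\big]
&=\sum_z\lambda_z\Pr[g\text{ errs on }z,\ Y(g,D+z)\le3u]\\
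&\le e^\varepsilon\sum_z\lambda_z\Pr[g_z\text{ errs on }z,\ Y(g_z,D+z)\le3u]\\
&=e^\varepsilon\,\mathbb E\big[Y(g,D)\mathbf 1\{Y(g,D)\le3u\}\big]\le3eu.
\end{aligned}$$
By Markov's inequality,
$$\Pr[\lambda(g)\le100u,\ |D_1|\le800u]\ge2/3-0.03-0.09>1/2.$$
The event $\lambda(g)\le100u$ implies both conditions of Definition 4.1. By group privacy, $\mathcal M(D_0)$ satisfies them with probability at least $e^{-800\varepsilon u}/2$. Hence $R_N\le800\varepsilon u+1$. ∎

### A.2 The Upper Bound in Theorem 4.2

**Lemma A.1 (Exact agreement on small sets).** *Let $\nu(X)\le N$, $k\ge2$ and $J=\lceil7\ln k\rceil$. There is a random set $Z$, always satisfying $\nu(Z)\le200$, with the following property. For each $p\in B(h,\nu)$ and each $T$ with $|T|\le k$, the set $Z$ agrees with $p\triangle h$ on $T$ with probability at least $e^{-JR_N}$.*

*Consequently, some list $\mathcal L(h,\nu,k)$ of $\lceil(k\ell+1)e^{JR_N}\rceil$ sets, each of $\nu$-mass at most $200$, contains an agreeing set for every such pair $(p,T)$.*

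*Proof.* In Definition 4.1, replace any output with $\nu(g\triangle h)>100$ by $h$. Draw $g_1,\dots,g_J$ independently. Let $Z$ be the set where more than half of them differ from $h$. Then $\nu(Z)\le200$.

Assume $T\ne\emptyset$. Give each point of $T$ weight one, and triple its weight whenever a draw disagrees with $p$ there. Conditionally on the past, each draw has weighted error at most $1/4$ with probability at least $e^{-R_N}$. If this always happens, the final total weight is at most $k(3/2)^J<3^{J/2}$. Every point of $T$ then has fewer than $J/2$ disagreements.

For the list, draw independent copies of $Z$ and take a union bound over the at most $e^{k\ell}$ pairs $(p,T)$. ∎

Let $S=\{x:w(x)\ne0\}$ and $L=1+\lceil\log_2|X|\rceil$. A *sketch* is a measure $\mu$ whose point masses lie in $\{1,1/2,\dots,2^{-L}\}$.

**Lemma A.2 (Private sketch).** *Assign to every sketch $\mu$ a public list $\mathcal Q(\mu)$ of $M$ subsets of $X$. Let $\eta>0$ and $B=(2L/\eta)\ln(160M^2)$. There is an $\eta$-DP mechanism whose output $\mu$ satisfies, with probability at least $19/20$,*
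$$|S\cap Z|\le\mu(Z)+B,\qquad \mu(Z)\le2|S\cap Z|+2B+1\qquad\text{for all }Z\in\mathcal Q(\mu).$$

*Proof.* There are $2M$ instructions: double, or halve, the current sketch $\mu$ on the $i$-th set of $\mathcal Q(\mu)$. Masses are clipped to $[2^{-L},1]$. Starting from $\mu\equiv1$, a finite word of instructions produces a sketch. Its score is
$$s(\mu)=\sum_{x\in S}\log_2\mu(x)-\mu(X),$$
which has sensitivity at most $L$. Sample a word with weight $(4M)^{-\text{length}}e^{\eta s(\mu)/2L}$. These weights are summable, so this is an $\eta$-DP exponential mechanism.

Fix an instruction. Let $E$ be the set of words whose score rises by more than $B$ when it is appended. Appending is injective, so $\Pr[E]\,e^{\eta B/2L}/(4M)\le1$. Thus $\Pr[E]\le1/(40M)$. With probability at least $19/20$, no instruction gains more than $B$.

Doubling on $Z$ gains at least $|S\cap Z|-\mu(Z)$, since clipped points have mass one. Halving gains at least $(\mu(Z)-1)/2-|S\cap Z|$, since clipped points have total mass at most one. The two inequalities follow. ∎

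**The mechanism.** Set
$$\eta=\varepsilon/6,\qquad G=2(\Lambda+10)/\eta,\qquad k_1=\lceil16G/\eta\rceil.$$
Let $M$ be $1+|\mathcal P|$ plus the list size in Lemma A.1 for $k_1$, and take $B$ from Lemma A.2. Set
$$\sigma=(2k_1+2B+3)\ell/\varepsilon,\qquad k_2=\lceil200\sigma+B\rceil.$$
Because $R_N\le\Lambda$, both $k_1$ and $k_2$ are $(\ell/\varepsilon)^{O(1)}$. Given $h$, define $\mathcal L_i(\mu)=\mathcal L(h,\mu/\sigma,k_i)$ if $\mu(X)\le\sigma N$, and $\mathcal L_i(\mu)=\{\emptyset\}$ otherwise.

Each step below uses budget $\eta$, so the whole mechanism is $\varepsilon$-DP. "Select" means the exponential mechanism with score $\mathrm{Inf}$.

1. Select $h$ from $\mathcal P$. Put $u(x)=w(x)(1-2h(x))$, so that $\mathrm{Inf}(h\triangle Z)=\mathrm{Inf}(h)+u(Z)$.
2. Release $E=\{x:u(x)+\mathrm{Lap}(1/\eta)>0\}$, using independent noise at each point.
3. Select $g_1$ from $\{h\triangle((p\triangle h)\cap E):p\in\mathcal P\}$.
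4. Obtain $\mu$ from Lemma A.2. Here $\mathcal Q(\mu)$ lists $X$, all sets $p\triangle h$, and $\mathcal L_1(\mu)$, padded by repetition.
5. Select $g_2$ from $\{h\triangle(Z_1\cap Z_2):Z_i\in\mathcal L_i(\mu)\}$.
6. Select the answer from $\{g_1,g_2\}$.

**Accuracy.** Let $p^*$ be optimal, $F=p^*\triangle h$ and $T=F\cap S$. Except with probability $e^{-10}$, we have $0\le u(F)\le G$.

*Case $|T|>k_1$.* The variable $u(F\cap E)$ has mean $u(F)/2+\theta$, where
$$\theta=\tfrac12\sum_{x\in F}|u(x)|\big(1-e^{-\eta|u(x)|}\big)\ge\eta|T|/4\ge4G.$$
Its variance is at most $\frac12\sum_{x\in F}u(x)^2e^{-\eta|u(x)|}\le\theta/\eta$. By Chebyshev's inequality, it is at least $2G$ except with probability $4/(\eta\theta)\le1/20$. Step 3 loses at most $G$ except with probability $e^{-10}$. Then $\mathrm{Inf}(g_1)\ge\mathrm{OPT}$.

*Case $|T|\le k_1$.* When Lemma A.2 succeeds,
$$\mu(F)\le\sigma,\qquad \mu(X)\le2n+2B+1\le\sigma N.$$
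So some $Z_1\in\mathcal L_1(\mu)$ contains $T$. The same lemma gives $|S\cap Z_1|\le200\sigma+B\le k_2$. Hence some $Z_2\in\mathcal L_2(\mu)$ agrees with $F$ on $S\cap Z_1$. Then $Z_1\cap Z_2\cap S=T$, and Step 5 has a candidate of influence $\mathrm{OPT}$.

The logarithm of the number of candidates in Step 5 is $O((R_N+1)\ln(\ell/\varepsilon))$. Allow failure probability $1/20$ in each of Steps 5 and 6. In both cases the claimed error holds with probability above $2/3$. ∎

### A.3 The Lower Bound for Every Language

**Proof of Lemma 4.3.** Take $\nu=0$ and a shattered tree of depth $d$. Choose a random path, a predicate $p$ realizing it, and $\tau$ uniform on its points. A fixed $g$ makes $\mathrm{Bin}(d,1/2)$ mistakes on the path. Thus $\tau(g\triangle p)\le1/4$ has probability at most $e^{-d/8}$, and averaging gives $R_N\ge d/8$.

For a star of size $s\le|\mathcal P|$, take $h\equiv v$ and let $\nu$ count its points. Apply Definition 4.1 to $p_i$, with $\tau$ concentrated at $x_i$. An output satisfying $\nu(g\triangle h)\le100$ succeeds for at most $100$ indices. Hence $se^{-R_N}\le100$. ∎

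**Setup for Theorem 4.4.** Suppose $R_{|\mathcal P|}\le r:=c(\Lambda/\ln\Lambda)^{2/3}$, where $c$ is small and $\Lambda$ is large in terms of $c$. Then $\mathrm{Ld}(\mathcal P)\le8r$. Put
$$\kappa=\sqrt r\ln r,\qquad K=e^\kappa,\qquad m=\lceil5r/\kappa\rceil,\qquad\gamma=r\lceil7\ln(8r)\rceil+1.$$
For a nonempty family $V$, define
$$\Phi(V)=\ln|V|-\kappa\,\mathrm{Ld}(V).$$

Call $V$ *biased* if, at every point, at most a $1/K$ fraction of $V$ disagrees with the majority. If no nonempty subfamily has larger $\Phi$, then $V$ is biased. Indeed, any split has a side of smaller Littlestone dimension, and that side must have size at most $|V|/K$.

Let $f(y)$ be the largest value of $\Phi(W)$ over all $Y\subseteq X$ with $|Y|\le y$ and all nonempty $W\subseteq\mathcal P|_Y$.

**Lemma A.3 (Few patterns).** *For $y\ge1$, $f(y)\le\gamma(1+2\ln y/\kappa)$.*

*Proof.* Since $f(y)=0$ for $y<1$, it suffices to prove $f(y)\le f(y/\sqrt K)+\gamma$.

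Take a maximizer $(Y,W)$, with $Y\ne\emptyset$ without loss of generality. Then $W$ is biased. Let $h$ be its majority, extended arbitrarily outside $Y$. Let $\nu$ be uniform on $Y$ with total mass $K/2\le|\mathcal P|$. The average of $\nu(p\triangle h)$ over $W$ is at most $1/2$. So the subfamily $W'$ on which it is at most one has size at least $|W|/2$.

The monomials $p\mapsto\mathbf 1\{T\subseteq p\triangle h\}$, for $T\subseteq Y$, span all real functions on $W'$. If $|T|>8r$, some pattern on $T$ is absent. The indicator of that pattern vanishes on $W'$, which expresses the monomial for $T$ through smaller ones. We may therefore choose a basis of $|W'|$ monomials with $|T|\le8r$.

Each basis monomial is nonzero, so its $T$ lies in $p\triangle h$ for some $p\in B(h,\nu)$. By Lemma A.1 and averaging, some $Z$ with $\nu(Z)\le200$ contains at least $e^{-\gamma}|W|$ of these sets $T$. Their monomials are linearly independent functions of $p|_{Z\cap Y}$. Hence $W'$ has at least $e^{-\gamma}|W|$ patterns on $Z\cap Y$.

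Finally, $|Z\cap Y|\le400|Y|/K\le y/\sqrt K$, and restriction does not increase Littlestone dimension. ∎

For a partition of $V$, choose $p\in V$ uniformly and let $V'$ be its part. The partition's *cost* is $\Phi(V)-\mathbb E\Phi(V')$. Its *error at $x$* is the probability that $p(x)$ differs from the majority of $V'$ at $x$. Refinement never increases this error.

**Lemma A.4 (Three partitions).** *Let $\emptyset\ne V\subseteq\mathcal P$.*

1. *$V$ has a partition into biased parts of cost at most $1$.*
2. *Partitioning $V$ by patterns on $Y$ costs at most $f(|Y|)+\ln(8r+1)$.*
3. *For $y\ge1$, there is a set $Y(V,y)$ of at most $y\Lambda$ points whose pattern partition has error at most $1/y$ at every $x\in X$.*

*Proof.* (1) Repeatedly remove from the remainder a subfamily of largest $\Phi$. It is biased. If the remainder is a fraction $a$ of $V$, this subfamily has potential at least $\Phi(V)+\ln a$. The cost is therefore at most $-\int_0^1\ln a\,da=1$.

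(2) By Jensen's inequality, the cost is at most
$$\ln\sum_{\text{parts }V'}e^{-\kappa(\mathrm{Ld}(V)-\mathrm{Ld}(V'))}.$$
Let $W_i$ be the set of patterns whose parts have dimension $i$. If it is nonempty, concatenating shattered trees gives $\mathrm{Ld}(W_i)\le\mathrm{Ld}(V)-i$. Thus $|W_i|\le e^{f(|Y|)+\kappa(\mathrm{Ld}(V)-i)}$. Each of the at most $8r+1$ values of $i$ contributes at most $e^{f(|Y|)}$ to the sum.

(3) Start with the empty set, and keep adding a point at which the error exceeds $1/y$. Binary entropy in nats is at least the minority probability. Each addition therefore raises the entropy of the pattern by more than $1/y$. That entropy is at most $\Lambda$. ∎

**A chain of refinements.** We build nested partitions of $\mathcal P$. Choose $p\in\mathcal P$ uniformly. Let $V_j$ be its part at level $j$, and let $h_j$ be the majority of $V_j$.

Level zero is the partition from Lemma A.4(1). For $1\le j\le m$, let $\beta(j)$ be the largest power of two dividing $j$. Partition $V_{j-1}$ by patterns on
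$$Y_j=\bigcup_{l<j}Y\big(V_l,K^{2\beta(j)}\big),$$
and then apply Lemma A.4(1) to each part. This defines level $j$.

For every $0\le l\le j\le m$ and every $x$,
$$\Pr[p(x)\ne h_j(x)\mid V_l]\le K^{-(j-l+1)}.\tag{1}$$
For $j=l$, this holds because $V_l$ is biased. Otherwise some $j'\in(l,j]$ has $2\beta(j')\ge j-l+1$. Inside $V_l$, level $j$ refines the partition by $Y(V_l,K^{2\beta(j')})$, which proves (1).

Since $m\Lambda\le K$, we have $|Y_j|\le K^{3\beta(j)}$. By Lemmas A.3 and A.4, level $j$ costs at most $8\gamma\beta(j)$. Also $\sum_{j\le m}\beta(j)\le m(1+\log_2m)$. Therefore
$$\mathbb E\Phi(V_m)\ge\Lambda-8r\kappa-1-8\gamma m(1+\log_2m)=\Lambda-O(r^{3/2}\ln r)\ge\Lambda/2$$
when $c$ is small. Singletons have potential zero and every part has potential at most $\Lambda$. Thus $\Pr[|V_m|\ge2]\ge1/2$.

**Extracting a star.** Draw two independent uniform elements of $V_m$. They differ with probability at least $1/4$. When they do, let $x$ be their first point of disagreement in a fixed order, and call $(h_0(x),\dots,h_{m-1}(x))$ the *signature*. Fix a signature that occurs with probability at least $2^{-m-2}$. Let $v$ be its majority bit, and let $I$ be the set of levels where it equals $v$. Then $|I|\ge m/2$.

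Put $b=\lfloor K/(8m)\rfloor\ge4\sqrt K$. Grow a random tree whose root is a draw of $V_0$. A node at level $l<m$ has $b$ children if $l\in I$, and one otherwise. Children are independent draws of $V_{l+1}$ given the parent.

Call the level-$m$ nodes *terminals*. Give each terminal two independent uniform elements as children at level $m+1$. The majority at such a child is the element itself.

Condition on the path to one terminal and on its two elements. Suppose they have the chosen signature, at point $x$. For $l\in I$ and $l<j\le m+1$, at most $b^{j-l}$ level-$j$ nodes leave this path at level $l$. Each has the original conditional law given $V_l$. By (1), its majority at $x$ differs from its parent's with probability at most $2K^{-(j-l)}$. The probability of any such change is at most
$$2m\sum_{i\ge1}(b/K)^i\le1/2.$$
If no change occurs, both elements of every other terminal equal $v$ at $x$. Call the terminal *good* in this event.

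There are at least $b^{m/2}$ terminals, and each is good with probability at least $2^{-m-3}$. Some outcome therefore has at least
$$b^{m/2}2^{-m-3}\ge K^{m/4}/8\ge e^{5r/4}/8$$
good terminals. From each, take its point $x$ and the element whose value there is not $v$. These form a star of size greater than $100e^r$, contradicting Lemma 4.3. This proves Theorem 4.4. ∎

### A.4 The Matching Language

We use Natarajan's lemma [9] in the following form. If $F\subseteq[K]^t$ and $|F|>(tK^2)^{b-1}$, there are $b$ coordinates, with two distinct values for each, such that all $2^b$ combinations occur in $F$.

**Proof of Lemma 4.5.** Choose all values $\chi_c(I)$ independently and uniformly. Let $b$ be least with $2^b\ge2\log_2|\Sigma|+4$, and put $H=2(tK^2)^b$.

Fix distinct $c_1,\dots,c_H$. Call $c_k$ *rich* if there are at least $2^b-1$ different sets $I(c_i,c_k)$ with $i<k$. At least $H/2$ elements are rich. Otherwise Natarajan's lemma finds $2^b$ non-rich elements realizing all combinations on $b$ coordinates, and the last of them would be rich.

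For a rich $c_k$, the values $A(c_i,c_k)$ with $i<k$ coincide with probability at most $2^{-(2^b-2)}$. These events are independent across $k$. So property 1 fails with probability at most
$$|\Sigma|^H2^{-(2^b-2)H/2}\le2^{-H}.$$

For property 2, fix a position where $a$ and $a'$ differ. There are $K^{t-1}-1$ blocks $c\ne a$ that agree with $a$ there. Each independently distinguishes $a$ from $a'$ with probability $1/2$. A union bound over pairs finishes the proof. ∎

**Proof of Theorem 4.6.** Fix $h,\nu$. For a prefix $v$ of blocks, let $X_v$ be the points extending it. Call $v$ *heavy* if $\nu(X_v)>2$, and *live* if it is a prefix of some $a$ with $p_a\in B(h,\nu)$.

Suppose $vc$ is heavy and $vc_1,vc_2$ are live, with $c_1,c_2\ne c$. Then $A(c_1,c)=A(c_2,c)$. Otherwise two members of the ball would differ on all of $X_{vc}$, which has mass greater than two. By Lemma 4.5, every prefix has fewer than $H$ heavy live children. There are thus at most $2H^m$ heavy live prefixes.

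For $p_a\in B(h,\nu)$, let $v$ be the shortest non-heavy prefix of $a$, or $a$ itself if there is none. This is the empty prefix or a child of a heavy live prefix. It belongs to a list of at most $3H^m|\Sigma|$ prefixes that depends only on $h,\nu$.

To sample $g$, guess $v$ uniformly from this list. If it has full length, output $p_v$. Otherwise, outside $X_v$ use the values shared by all predicates extending $v$.

Inside $X_v$, use the fact that $p_a(x)$ is a fixed function of $x$ and the outcomes of $mt$ attribute equality tests. For each test, choose an independent uniform function $[K]\to[8mt]$ and guess the hash of the constant uniformly. Replace the test by comparison with that hash.

All hash guesses are correct with probability $(8mt)^{-mt}$, independently of the hash functions. Condition on this and on guessing $v$ correctly. Then $\nu(g\triangle h)\le3$, and each point is evaluated incorrectly with probability at most $1/8$. So $\tau(g\triangle p_a)\le1/4$ with probability at least $1/2$. Consequently,
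$$R_\infty\le\ln(6H^m|\Sigma|)+mt\ln(8mt)=O(mt\ln t+t^2)=O(t^2).$$
Since $\Lambda=mt^2\ln2$, we have $t^3=\Theta(\Lambda\ln\Lambda)$. ∎

### A.5 Answers Inside the Language

We prove Theorem 4.7. Take $m$ large, $t=m$, $K=2^{m^2}$ and $s=m^3$. Then $\ln|\Sigma|=\Theta(m^3)$ and $\ln H=O(m^2\ln m)$. Let $Q$ be the power of two in $[m^{20},2m^{20})$, and put $\delta=4m^2/Q$.

The domain consists of $s$ disjoint copies of $\Sigma^m$. In this subsection, predicates and $A$ take values $\pm1$. The *value* of $p$ is $\langle w,p\rangle$, which is twice its influence minus a term independent of $p$. We write $\langle w,p\rangle_Z$ for the sum restricted to $Z$.

**Parts.** A *type* is a triple $(j,q,q')$, with depth $1\le j\le m$ and functions $q,q':\Sigma^m\to\{\pm1\}$. A *part* of this type has constants $a\in\Sigma^j$ and $c\in\Sigma$. Its output at $x$ is given by the first applicable rule:

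- $q(x)$, if $x_{\le j}=a$;
- $q'(x)$, if $x_{\le j}=(a_{<j},c)$;
- $A(a_i,x_i)$, where $i$ is the first block with $a_i\ne x_i$.

For a fixed type, this is a function of $x$ and the outcomes of at most $2m^2$ attribute equality tests.

**Hashing.** Identify $[K]$ with a finite field. A *seed* is a list of $2m^2$ hash functions, each mapping $y$ to the first $\log_2Q$ bits of $\theta y$ for some field element $\theta$. In a uniform seed these functions are independent, and each has collision probability exactly $1/Q$.

A *blur* of a type under a seed is obtained by replacing each test by TRUE or by comparison of its hashed attribute with an element of $[Q]$. The result may also be multiplied by $-1$. There are at most $2(Q+1)^{2m^2}$ blurs for each type and seed.

**Lemma A.5.** *For every part $f$ and set $Z$ in its copy, one can choose a blur $\tilde f$ of its type for each seed so that, over a uniform seed,*
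$$\mathbb E\langle w,\tilde f\rangle_Z\ge(1-\delta)\,|\langle w,f\rangle_Z|.$$

*Proof.* Let $e$ be the outcome of a test. Let $\tilde e$ be its outcome when the attribute and the true constant are both hashed. Then
$$e=\frac{\mathbb E\tilde e-1/Q}{1-1/Q}.$$
Substitute these affine combinations into the multi-affine extension of $f$ in its tests. This writes $f$ as a signed combination of expected blurs. The absolute values of the coefficients sum to at most
$$\Big(\frac{1+1/Q}{1-1/Q}\Big)^{2m^2}\le\frac1{1-\delta}.$$
Choose the expected blur with largest absolute value on $Z$, with the favorable sign. ∎

**The language.** Given a list of seeds, define *available* types recursively. The type $(m,1,1)$ is available. So is $(j',q,q')$ whenever $q,q'$ are blurs, under one listed seed, of one available type of depth greater than $j'$.

A *description* consists of $z\ge0$ seeds and one part of available type on each copy. Its depths must satisfy
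$$\sum_{i=1}^s(m-j_i)\ge zs/m.\tag{2}$$
The language consists of all described predicates. If at least $s/m$ parts become shallower, (2) permits one more seed.

We have $z\le m^2$, so there are $e^{O(m^6)}$ seed lists. A type has a derivation of fewer than $m$ steps, so each list makes $e^{O(m^3\ln m)}$ types available. A part has $e^{O(m^4)}$ choices of constants. Thus there are $e^{O(m^7)}$ descriptions. The language includes all $s$-tuples of predicates $p_a$, so $\Lambda=\Theta(m^7)$.

**The mechanism.** A *candidate* is a description together with at most $s/m$ copies marked exempt. Let $\Lambda'=O(m^7)$ be the logarithm of the number of candidates, and put $\Gamma=100\Lambda'/\varepsilon$.

For a part $f$ of depth $j$ and $1\le k<j$, let $U(f,k)$ be its value on $X_{a_{\le k}}$ in its copy. A candidate's score is its value minus the penalty
$$\max_{f\text{ non-exempt},\ k}\big(2\Gamma-U(f,k)\big)_+,$$
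where an empty maximum is zero. The score has sensitivity at most two. Run the exponential mechanism on candidates. Let $V^*$ be the largest value in the language.

**Claim 1: Some candidate has score at least $V^*-1/\varepsilon$.** Suppose $U(f,k)<2\Gamma$. Given a new seed, *cut* $f$ to the depth-$k$ part with constants $a_{\le k}$ and $c=a_k$. Take $q=q'=\tilde f$ from Lemma A.5, with $Z=X_{a_{\le k}}$. Nothing changes outside $Z$, and the expected loss is at most $2\delta\Gamma$.

Start with an optimal description. While at least $s/m$ parts can be cut, cut all of them using one new seed whose total loss is at most its expectation. This preserves (2). Each copy is cut fewer than $m$ times, so the total loss is at most $2\delta\Gamma sm\le1/\varepsilon$. At the end, exempt the parts that can still be cut. The penalty is then zero.

**Claim 2: At most $e^{O(m^6\ln m)}$ candidates have score above $V^*-\Gamma/2$.** Call a part *heavy* if all its values $U(f,k)$ are at least $\Gamma$. Call a heavy part $f$ of depth $j$ *mergeable* if some heavy part $f'$ of the same type, evaluated on the same copy, satisfies these conditions:

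- their constants $a,a'$ first differ at a block $k<j$;
- $U(f,k)\le U(f',k)$;
- $A(a_k,a'_k)\,w(X_{a'_{\le k}})\le0$.

Given a new seed, replace such an $f$ by the depth-$k$ part with constants $a_{\le k}$ and $c=a'_k$. Use the blurs of $f$ and $f'$ from Lemma A.5 on their respective subtrees. Nothing changes elsewhere, and $f$ had nonpositive value on the second subtree. The expected gain is at least
$$-\delta U(f,k)+(1-\delta)U(f',k)\ge\Gamma/2.$$

In a candidate with score above $V^*-\Gamma/2$, the penalty is below $\Gamma/2$. Every non-exempt part is therefore heavy. Fewer than $s/m$ parts are mergeable. Otherwise merging them with a suitable common new seed would give a description of value above $V^*$.

Fix a copy and a type of depth $j$. Consider the tree of prefixes $a_{<j}$ of heavy, non-mergeable parts. If a node had $H$ children at level $k$, choose one part through each child and order them by increasing $U(\cdot,k)$. For their blocks $c_1,\dots,c_H$, non-mergeability says that $A(c_i,c_l)$ is the sign of the total weight below $c_l$ whenever $i<l$. This contradicts Lemma 4.5. So there are at most $H^m|\Sigma|^2=e^{O(m^3\ln m)}$ such parts.

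Now count the candidates in the claim. Seeds and the positions of exempt or mergeable parts contribute $e^{O(m^6)}$ choices. Types and heavy non-mergeable parts contribute $e^{O(sm^3\ln m)}$. The at most $2s/m$ other parts contribute $e^{O(sm^3)}$. This proves Claim 2.

**Conclusion.** By Claim 1, candidates of score at most $V^*-\Gamma/2$ have total probability at most $e^{\Lambda'-(50\Lambda'-1)/4}$. Apply the usual exponential-mechanism bound to the remaining candidates, using Claim 2. With probability at least $0.9$, the selected score is at least $V^*-O(m^6\ln m/\varepsilon)$. Value is at least score, so the error is $O(\Lambda^{6/7}\ln\Lambda/\varepsilon)$.

Finally, add a new point $x_0$ that no existing predicate contains, and add the predicate $\{x_0\}$. Run the mechanism above with half the budget. Use the other half to select between its answer and $\{x_0\}$. The error bound is unchanged up to constants.

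On a database of $\lfloor\Lambda/\varepsilon\rfloor$ copies of $(x_0,1)$, the exponential mechanism over the whole language chooses $\{x_0\}$ with probability $O(|\mathcal P|^{-1/2})$. Every other answer has influence zero, so its error is $\Omega(\Lambda/\varepsilon)$. ∎
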